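# A Short Proof of Maurer's Bounds for Linear Transformation Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given of Maurer's bounds on the Rademacher complexity of linear maps from a Hilbert space to $\mathbb R^m$. It expands one square and applies the theorem of Pythagoras. The same argument covers the empirical and the expected complexity, and improves the constant for the latter.

## 1 Introduction

Linear classifiers for several related tasks can be coupled by a joint constraint on their weight vectors. Evgeniou, Micchelli and Pontil [4] penalize differences along the edges of a graph, while Ando and Zhang [1] use a shared subspace of low dimension. Maurer [8] obtained dimension-free guarantees for both methods from one theorem on Rademacher averages. This paper gives a simpler proof of that theorem.

### 1.1 Rademacher complexity for several tasks

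Let $H$ be a real separable Hilbert space. There are $m$ tasks with $n$ inputs each, forming an array $\mathbf x=(x_i^l)$ in the closed unit ball of $H$. A hypothesis is a bounded linear map $V:H\to\mathbb R^m$, written $Vx=(\langle v^l,x\rangle)_{l=1}^m$, where $v^l\in H$ is the weight vector of task $l$.

**Definition 1.** *Let the $\sigma_i^l$ be independent uniform signs. For a nonempty class $\mathcal F$ of such maps, put*

$$\hat{\mathcal R}_n^m(\mathcal F)(\mathbf x)=\frac{2}{mn}\,E_\sigma\sup_{V\in\mathcal F}\sum_{l=1}^m\sum_{i=1}^n\sigma_i^l\langle v^l,x_i^l\rangle .$$

This quantity, the empirical Rademacher complexity, controls the task-averaged estimation error over $\mathcal F$ ([1], [7]).

### 1.2 The bounds

Let $\mathbf X=(X_i^l)$ be independent random vectors in the closed unit ball of $H$, independent of the signs. They need not be identically distributed. Their average covariance is the positive operator $C$ given by

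$$\langle Cy,y'\rangle=\frac1{mn}\sum_{l,i}E\big[\langle X_i^l,y\rangle\langle X_i^l,y'\rangle\big].$$

For a compact operator $T$, the Schatten norm $\|T\|_p$ is the $\ell_p$-norm of its sequence of singular values.

**Theorem 1.** *Let $\mathcal F$ and $\mathbf X$ be as above.*

*(I) If $A$ is a positive definite operator on $\mathbb R^m$, then*

$$E\big[\hat{\mathcal R}_n^m(\mathcal F)(\mathbf X)\big]\le\frac2{\sqrt n}\,\sup_{V\in\mathcal F}\left(\frac{\|A^{1/2}V\|_2}{\sqrt m}\right)\sqrt{\frac{\operatorname{tr}(A^{-1})}{m}} .$$

*(II) If $4\le p\le\infty$ and $1/p+1/q=1$, then*

$$E\big[\hat{\mathcal R}_n^m(\mathcal F)(\mathbf X)\big]\le\frac2{\sqrt n}\,\sup_{V\in\mathcal F}\left(\frac{\|V\|_q}{\sqrt m}\right)\sqrt{\|C\|_{p/2}+\sqrt{\frac2m}} .$$

This contains all three inequalities of Theorem 2 in [8]. If $X_i^l=x_i^l$ is constant, then $C$ is the empirical covariance $\hat C(\mathbf x)$, and we obtain the two empirical bounds exactly. If the inputs of each task are identically distributed, then $C$ is the covariance $C_m$ of the mixture of the tasks. Part (II) is then the bound on the expected complexity, with $\sqrt{2/m}$ in place of $\sqrt{3/m}$.

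### 1.3 Comparison of the proofs

Part (I) is easy, and our proof of it is essentially Maurer's. The work lies in part (II). From [8] we keep the idea of collecting the signed data in a random operator $W$, squaring, and measuring the fluctuation in Hilbert–Schmidt norm. Three ingredients of the original proof are no longer needed.

- *The variance calculation.* The main step of [8], its Lemma 5, introduces an independent copy of the signs, expands a sum over four indices, and sorts out which pairings survive and which cancel. We write the fluctuation as a sum of mutually orthogonal terms, so that we only have to count them.
- *The second calculation for random data.* In [8] the variance is estimated again with an independent copy of the sample, and this produces the constant 3. We use only that the vectors $\sigma_i^lX_i^l$ are independent, centered and bounded, which is true of fixed and random data alike.
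- *The theory of Schatten classes.* The original proof imports Hölder's inequality for operators and the triangle inequality for Schatten norms. We evaluate $W$ only at the singular vectors of $V$, so the ordinary inequalities for vectors suffice.

The tools we use are classical. Inequality (1) below underlies the standard bound for a single task [2]. Splitting a squared Rademacher sum into diagonal and off-diagonal parts is familiar from kernel learning (see Ying and Campbell [11]). The orthogonality of the resulting terms is that of Hoeffding's decomposition of U-statistics [5]. Lemma 1 (ii) goes back to Schur (see [3]).

Later bounds for these classes use heavier methods. Kakade, Shalev-Shwartz and Tewari [6] use strong convexity of squared Schatten norms, and for the trace norm they incur a factor $\sqrt{\ln\min(m,\dim H)}$. Maurer and Pontil [9] improve the dependence on $m$ for $p=\infty$, using matrix concentration inequalities based on Lieb's concavity theorem. Yousefi et al. [12] treat local complexities. To our knowledge none of these gives part (II) with its constants for all $p\ge 4$, so the original proof remains the point of comparison.

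Section 2 fixes notation and verifies two elementary facts. Part (I) is proved in section 3 and part (II) in section 4.

## 2 Definitions, orthogonal sums and diagonals

We write $|a|_s$ for the $\ell_s$-norm of a finite vector $a$, and $\langle S,T\rangle_2=\operatorname{tr}(S^*T)$ for the Hilbert–Schmidt inner product, whose norm is $\|\cdot\|_2$. The operator $u\otimes z$ maps $y$ to $\langle z,y\rangle u$, and $\|u\otimes z\|_2=\|u\|\,\|z\|$.

Suppose that finitely many square-integrable random Hilbert–Schmidt operators $\xi_\alpha$ are *orthogonal*, meaning that $E\langle\xi_\alpha,\xi_\beta\rangle_2=0$ for $\alpha\ne\beta$. Then by Jensen's inequality and Pythagoras,

$$\Big(E\Big\|\sum_\alpha\xi_\alpha\Big\|_2\Big)^2\le E\Big\|\sum_\alpha\xi_\alpha\Big\|_2^2=\sum_\alpha E\|\xi_\alpha\|_2^2. \tag{1}$$

**Lemma 1.** *Let $T$ be a Hilbert–Schmidt operator on $H$, let $y_1,\dots,y_d$ be orthonormal, and put $t_k=\langle Ty_k,y_k\rangle$. Then*

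*(i) $|t|_2\le\|T\|_2$;*

*(ii) if $T$ is positive semidefinite, $|t|_s\le\|T\|_s$ for $1\le s\le\infty$.*

*Proof.* For (i), $\sum_kt_k^2\le\sum_k\|Ty_k\|^2\le\|T\|_2^2$. Part (ii) is clear for $s=\infty$. For finite $s$, Jensen's inequality in an eigenbasis of $T$ gives $t_k^s\le\langle T^sy_k,y_k\rangle$, and the sum of these terms is at most $\operatorname{tr}(T^s)=\|T\|_s^s$. □

**Definition 2.** *With $(e^l)$ the standard basis of $\mathbb R^m$, put*

$$z_i^l=\sigma_i^lX_i^l,\qquad W=\sum_{l,i}e^l\otimes z_i^l .$$

The $z_i^l$ are independent, have mean zero and norm at most one, and satisfy $\sum_{l,i}E[z_i^l\otimes z_i^l]=mnC$. Since $\langle V,e^l\otimes z\rangle_2=\langle v^l,z\rangle$, we have

$$E\big[\hat{\mathcal R}_n^m(\mathcal F)(\mathbf X)\big]=\frac2{mn}\,E\sup_{V\in\mathcal F}\langle V,W\rangle_2 . \tag{2}$$

## 3 Quadratic and graph regularization

*Proof (of Theorem 1, part (I)).* By Cauchy–Schwarz, $\langle V,W\rangle_2\le\|A^{1/2}V\|_2\,\|A^{-1/2}W\|_2$. The summands $(A^{-1/2}e^l)\otimes z_i^l$ of $A^{-1/2}W$ are independent and centered, hence orthogonal. So (1) gives

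$$\big(E\|A^{-1/2}W\|_2\big)^2\le n\sum_l\|A^{-1/2}e^l\|^2=n\operatorname{tr}(A^{-1}).$$

Now use (2). □

The application in [8] takes $A=L+\eta I$, where $\eta>0$ and $L$ is the Laplacian of a connected graph on the tasks, with smallest positive eigenvalue $\lambda_2$. The last factor in (I) is then at most $\sqrt{1/\lambda_2+1/(m\eta)}$.

## 4 Expanding the square $\|Wy\|^2$

The following lemma contains the probabilistic part of (II).

**Lemma 2.** *There is a random operator $Z$ on $H$ with $E\|Z\|_2\le n\sqrt{2m}$ such that*

$$\|Wy\|^2=mn\langle Cy,y\rangle+\langle Zy,y\rangle\qquad\text{for all }y\in H.$$

*Proof.* For $i\le j$ let $\xi_{ij}^l=z_i^l\otimes z_j^l-E[z_i^l\otimes z_j^l]$. The expectation here is zero unless $i=j$. Expanding $\|Wy\|^2=\sum_l\big(\sum_i\langle z_i^l,y\rangle\big)^2$ gives the identity with

$$Z=\sum_l\Big(\sum_i\xi_{ii}^l+2\sum_{i<j}\xi_{ij}^l\Big).$$

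Averaging $\xi_{ij}^l$ over $z_i^l$ alone, or over $z_j^l$ alone, gives zero. Of any two distinct terms, one involves a vector which the other does not, and averaging over that vector first shows that they are orthogonal. Also $E\|\xi_{ij}^l\|_2^2\le E\|z_i^l\otimes z_j^l\|_2^2\le1$. Therefore, by (1),

$$\big(E\|Z\|_2\big)^2\le m\Big(n+4\binom n2\Big)\le2mn^2.\qquad\square$$

*Proof (of Theorem 1, part (II)).* Given $V$, choose an orthonormal basis $y_1,\dots,y_d$ of $(\ker V)^\perp$ consisting of eigenvectors of $V^*V$. The numbers $\mu_k=\|Vy_k\|$ are the nonzero singular values of $V$. Put $a_k=\langle Cy_k,y_k\rangle$ and $b_k=\langle Zy_k,y_k\rangle$. By Cauchy–Schwarz and Lemma 2,

$$\langle V,W\rangle_2=\sum_k\langle Vy_k,Wy_k\rangle\le\sum_k\mu_k\sqrt{mn\,a_k+b_k}.$$

The inequalities of Hölder and Minkowski in $\mathbb R^d$ then give

$$\langle V,W\rangle_2\le\|V\|_q\sqrt{mn\,|a|_{p/2}+|b|_{p/2}}. \tag{3}$$

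By Lemma 1, $|a|_{p/2}\le\|C\|_{p/2}$ and, because $p\ge4$, $|b|_{p/2}\le|b|_2\le\|Z\|_2$. These two bounds do not depend on $V$. Taking the supremum, and then using Jensen's inequality and Lemma 2, we find

$$E\sup_{V\in\mathcal F}\langle V,W\rangle_2\le\sup_{V\in\mathcal F}\|V\|_q\,\sqrt{mn\,\|C\|_{p/2}+n\sqrt{2m}} .$$

By (2) this is the assertion. □

## 5 Conclusion

Both parts of Maurer's theorem follow from the single-task inequality (1), applied to a linear sum in part (I) and to a quadratic sum in part (II). The proof also bears on the two questions which close [8].

- *Does part (II) hold for $2<p<4$?* We used $p\ge4$ only in the step $|b|_{p/2}\le|b|_2$. The vector $b$ in (3) has at most $m$ entries, so for $2\le p\le4$ we have $|b|_{p/2}\le m^{2/p-1/2}|b|_2$. Thus (II) holds in this range with $\sqrt{2/m}$ replaced by $\sqrt2\,m^{2/p-1}$.

  For $2<p\le4$ this term is optimal up to the factor $\sqrt2$. Let $H$ be infinite-dimensional, take the $x_i^l$ orthonormal (a test case used for the trace norm in [10]), and let $\mathcal F=\{V:\|V\|_q\le\sqrt m\}$. For every choice of signs, $W$ has $m$ singular values equal to $\sqrt n$. Choosing $V=\sqrt m\,W/\|W\|_q$ in (2) gives
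  $$\hat{\mathcal R}_n^m(\mathcal F)(\mathbf x)\ge\frac2{\sqrt n}\sqrt{m^{2/p-1}},$$
  while $\|\hat C(\mathbf x)\|_{p/2}=(mn)^{2/p-1}\to0$ as $n\to\infty$. Any replacement for $\sqrt{2/m}$ which depends only on $m$ and $p$ must therefore be at least $m^{2/p-1}$. In particular, the unmodified bound fails for $2<p<4$.

- *Is the rate $m^{-1/4}$ necessary?* The same example shows that it is for $p=4$. For $p=\infty$ and large $m$, the bound of [9] can be smaller than (II), and our argument does not recover that improvement.
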